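\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Equidistribution of random words by counting]{A counting proof of
the equidistribution of random words in a compact Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $k$ independent Haar random elements of a compact Lie group $G$ with a
left-invariant Riemannian metric, and form all words of length $\ell$ in
these elements and their inverses. Narayanan proved two statements that hold
with high probability once $k$ and $\ell$ are large enough multiples of the
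logarithm of the desired precision. The distribution of the words, smoothed
by the heat kernel at a small time, is close to a constant in $\LL^2(G)$,
and the words form a fine net of $G$. We give a short proof of both
statements, with slightly better constants. It uses no matrix concentration
inequality, no truncation of the spectrum of the Laplacian and no Gaussian
estimate. The main step is to count the words in which no letter occurs
exactly once.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $G$ is a compact Lie group of dimension $n\ge1$ with identity
$o$, and $d$ is the distance of a left-invariant Riemannian metric. The
symbol $C_G$ stands for a constant larger than $1$ that depends only on
$(G,d)$. We draw $g_1,\dots,g_k$ independently from the Haar probability
measure and put $\A=\{g_1,g_1^{-1},\dots,g_k,g_k^{-1}\}$. We write $\A^\ell$
for the list of the $(2k)^\ell$ products of $\ell$ letters of $\A$, counted
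with multiplicity, and $\mu_\A^\ell$ for the uniform probability measure on
this list. The heat kernel at time $t$, started at $o$, is $H_t$.

The main theorem of Narayanan \cite[Theorem 10]{N} is the following estimate,
in which $o(1)$ refers to $t\to0$. If
\begin{equation}\label{eq:Nhyp}
2^{-\ell}t^{-n/4}\le\eta\le 2^{-C_G}\,t^{(1+o(1))n/2},
\end{equation}
then
\begin{equation}\label{eq:Nconc}
\p\left[\Big\|\mu_\A^\ell*H_t-\frac1{\vol G}\Big\|_{\LL^2}\le2\eta\right]
\ge1-\frac{C_G}{\eta}\exp\Big(-\frac{k}{16\ln2}\Big).
\end{equation}
Our Theorem~\ref{thm:equi} proves this for $0<t\le1$, with the weaker upper
bound $\eta\le c\,t^{2n/5}$, where $c=c(G,d)>0$, and with the smaller failure
probability $\eta^{-1}e^{-k/11}$. (Note that $16\ln2=11.09\ldots$.) Larger
times are covered, for connected $G$, in Remark~\ref{rem:equi}. Our
Theorem~\ref{thm:net} contains the companion result \cite[Theorem 12]{N}. For
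$r,\delta\in(0,1)$, it shows that $\A^\ell$ is a $2r$-net with probability at
least $1-\delta$, provided that
$k\ge C_G+11\,(n\ln\frac1r+\ln\frac1\delta)$ and
$\ell\ge C_G+n\log_2\frac1r$. We do not revisit the lower bounds for tori
given in \cite{N}.

The proof in \cite{N} is modelled on Landau and Russell's proof \cite{LR} of
the Alon--Roichman theorem \cite{AR}. Its engine is the matrix Chernoff bound
of Ahlswede and Winter \cite{AW}, which rests on the Golden--Thompson
inequality and carries a factor equal to the dimension. One must therefore
pass to a finite dimensional subspace of $\LL^2(G)$. Weyl's law bounds its
dimension, sup-norm bounds for eigenfunctions control the discarded part of
$H_t$, and Gaussian upper bounds control the size and localization of $H_t$.
Chakraborty and Narayanan \cite{CN} follow the same plan on spheres. Related
results were obtained by Chakraborty \cite{C} for compact symmetric spaces
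and, again through matrix concentration, by Dulian and Sawicki \cite{DS} for
random sets of quantum gates.

All of this can be avoided, because \eqref{eq:Nconc} concerns the action of
the averaging operator on a single function. For a single function, an
exponential moment can be bounded on the whole space of functions of mean
zero by expanding a power series (Lemma~\ref{lem:count}). An inequality in
one real variable and Markov's inequality then give a tail bound
(Proposition~\ref{prop:tail}). The two theorems are this tail bound for the
heat kernel and for the indicator of a ball. The only estimate on the heat
kernel that we import is the classical on-diagonal bound.

The ingredients are old. The observation that a word is uniformly distributed
when some letter occurs in it exactly once underlies the original argument of
Alon and Roichman \cite{AR}, who adapted the trace method of Broder and
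Shamir \cite{BS}. The generating function that counts the remaining words is
standard \cite[Chapter II]{FS}. Exponential moments of operators are used in
\cite{AW}, and the passage from an $\LL^2$ bound to a net follows
\cite[Lemma 11]{N}. Our contribution is to apply the count to one vector in
place of a trace, and to show that this recovers the theorems of \cite{N}
with their constants.

As in \cite{N}, the number of generators grows with the precision. So we
prove nothing about the conjectured spectral gap for a fixed number of random
elements of $SU_2$ \cite{GJS}. See \cite{BG} for generators with algebraic
entries and \cite{PS} for a recent zero-one law.

\section{Averaging operators on a compact Lie group}

Integrals, inner products and norms refer to the Riemannian volume. This is a
Haar measure, and since $G$ is compact it is also invariant under right
translations and inversion. Let $\LL^2_0$ be the space of functions in
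$\LL^2(G)$ with integral zero. The translations $T_gf(x)=f(g^{-1}x)$ form a
strongly continuous unitary representation on $\LL^2(G)$ that preserves
$\LL_0^2$. Put
\[
X_i=\frac{T_{g_i}+T_{g_i^{-1}}}2,\qquad M=\frac{X_1+\dots+X_k}{k}.
\]
These operators are self-adjoint, have norm at most $1$ and fix the
constants. Moreover,
\[
M^\ell f=\frac1{(2k)^\ell}\sum_{g\in\A^\ell}T_gf=\mu_\A^\ell*f .
\]
Since $\A^\ell$ is closed under inversion, it makes no difference whether one
averages $f(g^{-1}x)$ or $f(gx)$. For each fixed $x$, both $g_i^{-1}x$ and
$g_ix$ are Haar distributed, so Fubini's theorem gives
\begin{equation}\label{eq:mean}
\E\langle X_iu,u'\rangle=0\qquad\text{for all fixed }u,u'\in\LL^2_0 .
\end{equation}

\begin{lemma}\label{lem:count}
For every $f\in\LL^2_0$ and $\theta>0$,
\[
\E\big\langle\cosh(\theta kM)f,f\big\rangle\le(e^\theta-\theta)^k\,\|f\|^2 .
\]
\end{lemma}

\begin{proof}
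Expand
\[
\big\langle\cosh(\theta kM)f,f\big\rangle
=\sum_{p\text{ even}}\frac{\theta^p}{p!}\sum_{i_1,\dots,i_p=1}^k
\langle X_{i_1}\cdots X_{i_p}f,f\rangle .
\]
Each inner product on the right is continuous in $(g_1,\dots,g_k)$ and has
modulus at most $\|f\|^2$. Hence we may take expectations term by term.

Suppose that an index $i$ occurs exactly once among $i_1,\dots,i_p$. The
product is then $AX_iB$, where $A$ and $B$ do not involve $g_i$, and the
inner product is $\langle X_iBf,A^*f\rangle$. Integrating first over $g_i$,
we see from \eqref{eq:mean} that its expectation is zero.

Group the other sequences by the numbers $m_1,\dots,m_k$ of occurrences of
the $k$ indices. No $m_i$ equals $1$, and there are $p!/(m_1!\cdots m_k!)$
sequences with given $m_1,\dots,m_k$. Allowing odd $p$ as well, we find that
the expectation is at most
\[
\|f\|^2\sum_{m_1,\dots,m_k\ne1}\ \prod_{i=1}^k\frac{\theta^{m_i}}{m_i!}
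=\|f\|^2\,(e^\theta-\theta)^k. \qedhere
\]
\end{proof}

From now on $\rho=0.49$. We take $\rho$ slightly below $1/2$ in order to
absorb a constant in the proof of Theorem~\ref{thm:equi}.

\begin{proposition}\label{prop:tail}
Let $f\in\LL^2_0$ and $\eta>0$ be fixed, and suppose that
$\rho^\ell\|f\|\le\eta$. Then
\[
\p\big[\|M^\ell f\|\ge2\eta\big]
\le\max\Big(e^{-k/11},\ \frac{\|f\|^2}{\eta^2}\,e^{-3k/10}\Big).
\]
\end{proposition}

\begin{proof}
Put $\theta=0.6$, $a=\rho\theta k=0.294\,k$ and
$b=\max(\rho^{2\ell},\rho^a)$. For $\rho\le x\le1$ we have
\[
x^{2\ell}\le b\,(x/\rho)^a\le b\,e^{a(x/\rho-1)}=b\,e^{-a}e^{\theta kx}.
\]
The first inequality follows from $(x/\rho)^{2\ell}\le(x/\rho)^a$ when
$2\ell\le a$, and from $x^{2\ell}\le x^a$ when $2\ell\ge a$. The second is
$y\le e^{y-1}$. Therefore
\[
x^{2\ell}\le\rho^{2\ell}+2b\,e^{-a}\cosh(\theta kx)
\qquad\text{for all }x\in[-1,1].
\]
The spectrum of the self-adjoint operator $M$ lies in $[-1,1]$, so we may
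substitute $M$ for $x$:
\[
\|M^\ell f\|^2=\langle M^{2\ell}f,f\rangle
\le\eta^2+2b\,e^{-a}\big\langle\cosh(\theta kM)f,f\big\rangle .
\]
The last term is nonnegative, and it is at least $3\eta^2$ whenever
$\|M^\ell f\|\ge2\eta$. By Markov's inequality and Lemma~\ref{lem:count},
\[
\p\big[\|M^\ell f\|\ge2\eta\big]
\le e^{-a}(e^\theta-\theta)^k\,\frac{b\|f\|^2}{\eta^2}
\le e^{-a}(e^\theta-\theta)^k\max\Big(1,\ \rho^a\frac{\|f\|^2}{\eta^2}\Big).
\]
Finally, $\ln(e^\theta-\theta)<0.201$ and $\ln(1/\rho)>0.71$. Thus
$e^{-a}(e^\theta-\theta)^k\le e^{-0.093k}$ and $\rho^a\le e^{-0.208k}$. The
claim follows, since $0.093>1/11$ and $0.093+0.208>3/10$.
\end{proof}

We also need the size of $H_t$. Write $H(x,y,t)$ for the heat kernel, so that
$H_t=H(o,\cdot,t)$. On a closed $n$-dimensional Riemannian manifold, $H$ is
smooth for $t>0$, is symmetric in $x$ and $y$, has integral $1$ in $y$ and
satisfies the semigroup identity. By the theorem of Minakshisundaram and
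Pleijel, $t^{n/2}H(x,x,t)$ has a finite limit as $t\to0$ (see \cite{MP} or
\cite[Chapter 3]{R}). Hence there is a constant $K=K(G,d)\ge1$ such that, for
$0<t\le1$,
\begin{equation}\label{eq:heat}
\Big\|H_t-\frac1{\vol G}\Big\|^2\le\|H_t\|^2=H(o,o,2t)\le K^2t^{-n/2}.
\end{equation}

\section{Equidistribution and the covering radius}

\begin{theorem}\label{thm:equi}
There is a constant $c=c(G,d)>0$ with the following property. If $0<t\le1$
and $2^{-\ell}t^{-n/4}\le\eta\le c\,t^{2n/5}$, then
\[
\p\left[\Big\|\mu_\A^\ell*H_t-\frac1{\vol G}\Big\|<2\eta\right]
\ge1-\frac{e^{-k/11}}{\eta}.
\]
\end{theorem}

\begin{proof}
Choose $c\le1$ so small that $K(0.98)^{\log_2(1/c)}\le1$ and
$K^2c^{5/4}\le1$. Let $f=H_t-1/\vol G\in\LL^2_0$, so that the norm in the
statement is $\|M^\ell f\|$. The hypotheses give $2^{-\ell}\le c$ and
$t^{-n/2}\le c^{5/4}\eta^{-5/4}$. By \eqref{eq:heat}, therefore,
\[
\rho^\ell\|f\|\le K(0.98)^\ell\,2^{-\ell}t^{-n/4}\le\eta
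\qquad\text{and}\qquad\|f\|^2\le\eta^{-5/4}.
\]
Put $\delta=e^{-k/11}/\eta$. We may assume that $\delta<1$. Since $\eta\le1$
and $13/44<3/10$, Proposition~\ref{prop:tail} yields
\[
\p\big[\|M^\ell f\|\ge2\eta\big]
\le\max\big(e^{-k/11},\ \eta^{-13/4}e^{-3k/10}\big)
\le\max\big(\delta,\ \delta^{13/4}\big)=\delta. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:equi}
Because $2/5<1/2$, the ratio $t^{(1+o(1))n/2}/t^{2n/5}$ is bounded on
$(0,1]$. So for $C_G$ large enough, \eqref{eq:Nhyp} implies the hypothesis of
Theorem~\ref{thm:equi}, whose conclusion implies \eqref{eq:Nconc}.

Although \eqref{eq:Nhyp} is meant for small times, large times cause no
difficulty when $G$ is connected. Then $\|f\|$ decays exponentially in $t$,
so $\|f\|\le t^{-n/4}\le1$ for all $t$ beyond some $t_1=t_1(G,d)\ge1$. For
such $t$ and any $\eta\ge2^{-\ell}t^{-n/4}$, the conclusion is trivial if
$\eta\ge1$. If $\eta<1$, the last display of the proof applies unchanged. On
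$(0,t_1]$ the proof works with a larger $K$ and a smaller $c$.
\end{remark}

For the second result, let $B(x,r)$ be the open ball of radius $r$ about $x$.
By left invariance, $gB(o,r)=B(g,r)$, and the fraction
$v=\vol B(x,r)/\vol G$ does not depend on $x$.

\begin{theorem}\label{thm:net}
Let $r>0$ and $0<\delta<1$. Suppose that
\[
k\ge11\ln\frac2{v\delta}\qquad\text{and}\qquad\ell\ge\log_2\frac2v .
\]
Then, with probability at least $1-\delta$, every point of $G$ is at distance
less than $2r$ from $\A^\ell$. In particular, for $r\le1$ it suffices that
\begin{equation}\label{eq:net}
k\ge C_G+11\Big(n\ln\frac1r+\ln\frac1\delta\Big)
\qquad\text{and}\qquad\ell\ge C_G+n\log_2\frac1r .
\end{equation}
\end{theorem}

\begin{proof}
Let $f=\mathbf 1_{B(o,r)}-v\in\LL^2_0$ and $\eta=\frac12v\sqrt{v\vol G}$.
Suppose that some point $y$ is at distance at least $2r$ from $\A^\ell$. Then
$B(y,r)$ is disjoint from every ball $B(g,r)$ with $g\in\A^\ell$. Thus
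$M^\ell f=-v$ on $B(y,r)$, and so $\|M^\ell f\|\ge2\eta$.

On the other hand, $\|f\|^2\le v\vol G$, which gives
$\|f\|/\eta\le2/v\le\rho^{-\ell}$. By Proposition~\ref{prop:tail}, such a
point $y$ exists with probability at most
$\max(e^{-k/11},\,4v^{-2}e^{-3k/10})$. This is at most $\delta$, because
$e^{-k/11}\le v\delta/2$ and $3/10>2/11$.

For the last assertion, note that $v$ is nondecreasing in $r$ and that
$v/r^n$ has a positive limit as $r\to0$. Hence $v\ge r^n/C_G$ for $r\le1$.
\end{proof}

\begin{remark}
In \cite[Theorem 12]{N} the radius is
$r=\epsilon\sqrt{5\ln(C_G/\epsilon^n)}$, and the hypotheses are
\[
k\ge C_G+(16\ln2)\Big((1+o(1))\,n\ln\frac1\epsilon+\ln\frac1\delta\Big),
\qquad\ell\ge C_G+\frac n2\log_2\frac1{\epsilon r}.
\]
For small $\epsilon$ we have $\epsilon\le r\le1$, so these imply
\eqref{eq:net}. Values of $\epsilon\le1$ that are bounded away from zero
affect only the constant $C_G$.
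\end{remark}

\end{document}
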